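# Certifying Ensembles Beyond Averaging: Tight Limits for Every Ensembling Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The certified robustness of ensembles has mostly been analysed one combination rule at a time, usually weighted averaging. This leaves open whether a better rule could certify far more. In this work, we use $\mathcal S$-Lipschitzness to determine what *any* function of the scores of $N$ classifiers can certify. For symmetric gradient sets and $\ell_p$ perturbations with $2\le p\le\infty$, no rule that treats the classes alike certifies more than a constant times the root sum of squares of the members' radii. Averaging already reaches this ceiling. In $\ell_2$, asymmetric gradient sets raise the largest gain from order $\sqrt N$ to order $N$, while averaging stays at $\sqrt N$. Finally, we construct ensembles whose best rule gains a factor $N^{1/2-\varepsilon}$ in $\ell_\infty$, while every efficient rule gains only a constant. This holds unconditionally for monotone circuits, and under a standard assumption for all circuits. The exponent $1/2$ is optimal.

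## 1. Introduction

A robustness certificate proves that no small perturbation of an input changes the prediction. Many scalable certificates combine the scores at the input with a bound on how fast they can change. When one model certifies too little, a natural remedy is to combine several.

Petrov et al. (2023) asked how much robustness an ensemble can gain over its members. They introduced $\mathcal S$-Lipschitzness, which describes a classifier by a set $\mathcal S$ containing its gradients, and found the gain to be limited. Their bounds on its size concern one rule, the weighted average, and gradient sets of one common shape.

However, ensembles are also built from votes, medians, cascades and stacked networks, and their members may be sensitive in different directions. A limit for averaging need not be a limit for ensembling. We therefore ask:

i. *How large a radius can the best possible rule certify, and how does averaging compare?*

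ii. *When the best rule is far better than the members, can an efficient rule do as well?*

In Section 3 we reduce the search over all rules to a geometric problem about two perturbations. In Section 4 we obtain the following answers, stated here for two classes and members with certified radii $R_1,\dots,R_N$.

i. For symmetric gradient sets, the largest possible $\ell_p$ radius is $(\sum_jR_j^q)^{1/q}$ with $q=\min\{p,2\}$, up to an absolute constant. Averaging attains it for suitable sets. In $\ell_2$, multiplying the best member's radius by $t$ therefore takes *at least $t^2/2$ members, whatever the rule*. If the sets have asymmetry $\kappa$, the largest $\ell_2$ gain is of order $\min\{N,\kappa\sqrt N\}$.

ii. Not in general. On some ensembles the best rule gains $N^{1/2-\varepsilon}$ in $\ell_\infty$, but *no polynomial-size composition of averages, votes and medians gains more than a constant*. If factoring is hard, no polynomial-size circuit does. By the first answer, keeping only the best member loses $O(\sqrt N)$, so the gap cannot be much larger.

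## 2. Related work

**Robustness of Ensembles.** Certificates for weighted ensembles were studied by Zhang et al. (2019), Liu et al. (2020), Horváth et al. (2022) and Yang et al. (2022). Sadig et al. (2026) compare several aggregation mechanisms. The closest work is that of Petrov et al. (2023), whose framework we adopt. Mangal et al. (2023) define general black-box ensemblers that act on labels and certification bits, and show that cascading is unsound while weighted voting is sound. We allow real scores and optimise over all rules.

**Plank Theorems.** Our upper bounds rest on the real and complex plank theorems of Ball (1991; 2001). Kadets (2003) applied the complex theorem to real spaces by complexification, and Shkarin (2007) considered related questions in $\ell_p$. We prove the auxiliary $\ell_p$ versions that we need. They use the product maximisation of Ortega-Moreno (2021) and a barrier in the spirit of Nazarov (1998).

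**Computational Limits.** Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks on which robust classification is possible but intractable. Gross et al. (2020) show that verifying a given ensemble is NP-hard. Our geometric problem is related to the quadratic programs of Luo et al. (2007), who prove NP-hardness of exact solution and analyse a semidefinite relaxation. The idea of turning two jointly unsatisfiable formulas into a separation problem comes from feasible interpolation (Krajíček, 1997; Pudlák, 1997).

## 3. Certificates for Arbitrary Rules

A list of symbols is in Appendix A and all proofs are in Appendix B.

### 3.1. Rules and Their Certified Radii

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_\star$. Let $\mathcal S^1,\dots,\mathcal S^N\subset\mathbb R^d$ be compact convex sets with $0\in\mathcal S^j\neq\{0\}$. Write
$$\rho_j(\delta)=\max_{s\in\mathcal S^j}s^\top\delta,\qquad W_j=\max_{s,s'\in\mathcal S^j}\|s-s'\|_\star .$$

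**Definition 1** (Admissible members). Classifiers $f^1,\dots,f^N:\mathbb R^d\to\mathbb R^K$ are *admissible* if each score $f^j_i$ is $\mathcal S^j$-Lipschitz, that is, $f^j_i(y)-f^j_i(x)\le\rho_j(y-x)$ for all $x,y$. Their *profile* at $x$ is the array $f(x)=(f^j_i(x))_{j,i}$.

This is the uniform mode of Petrov et al. (2023). If member $j$ has a gap $a$ between two scores, their certificate preserves the order of these scores up to radius $a/W_j$.

The sets have *asymmetry* $\kappa\in[1,\infty]$ if $-\mathcal S^j\subseteq\kappa\mathcal S^j$ for all $j$, where $\kappa=\infty$ imposes nothing. They are *symmetric* if $\kappa=1$. A Lipschitz bound in any norm gives a symmetric set.

**Definition 2** (Rule). A *rule* is any map $\Phi$ from profiles to $\{1,\dots,K\}\cup\{\bot\}$, where $\bot$ means abstention. It is *neutral* if permuting the classes in the profile permutes the prediction in the same way.

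A rule may be discontinuous and may be tailored to the sets $\mathcal S^j$. Weighted averages, votes and medians are neutral if they abstain on ties.

**Definition 3** (Certified radius). If $\Phi(v)\ne\bot$, then $R_\Phi(v)$ is the supremum of all $R$ such that $\Phi(f(x+\delta))=\Phi(v)$ whenever $f$ is admissible, $f(x)=v$ and $\|\delta\|<R$.

This is the largest sound radius that can be deduced from the profile and the gradient sets. Any larger radius contains an adversarial example for some admissible members.

### 3.2. Two Perturbations Determine the Best Certificate

Call $u$ *reachable from $v$ by $\delta$* if some admissible $f$ has $f(x)=v$ and $f(x+\delta)=u$.

**Proposition 1.** *The profile $u$ is reachable from $v$ by $\delta$ if and only if*
$$-\rho_j(-\delta)\le u^j_i-v^j_i\le\rho_j(\delta)\quad\text{for all }i,j.\tag{1}$$

A rule must fail if two inputs with different predictions can be perturbed to the same profile. The two perturbations need not be related.

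**Definition 4** (Collision radius). For $a\in[0,\infty)^N$, let $T(a)$ be the infimum of $\max\{\|\delta\|,\|\delta'\|\}$ over all pairs with
$$\rho_j(\delta)+\rho_j(-\delta')\ge a_j\quad\text{and}\quad\rho_j(-\delta)+\rho_j(\delta')\ge a_j\quad\text{for all }j.\tag{2}$$
For a profile $v$ and a class $c$, let $T_c(v)=\min_{i\ne c}T\big((|v^j_c-v^j_i|)_j\big)$.

**Theorem 1** (The best certificate).

i. *If a rule predicts different classes at $v$ and $v'$, then $\min\{R_\Phi(v),R_\Phi(v')\}\le T(a)$, where $a_j=\max_i|v^j_i-v'^j_i|$.*

ii. *If a neutral rule predicts $c$ at $v$, then $R_\Phi(v)\le T_c(v)$.*

iii. *Suppose that the sets are symmetric or that $K=2$. If $T_c(v)>0$, some neutral rule predicts $c$ at $v$ with $R_\Phi(v)=T_c(v)$.*

**Example 1** (One common shape). Adding the two inequalities in (2) shows that $T(a)\ge\max_ja_j/W_j$ always holds. If the $\mathcal S^j$ are positive multiples of one set, taking $\delta=\delta'$ in its widest direction gives equality. For two classes, no neutral rule then improves on the best member.

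**One rule is nearly optimal whenever the members agree.** The rule in Theorem 1iii depends on $v$. For symmetric sets, define
$$D_c(u)=\inf\{\|\delta\|:2\rho_j(\delta)\ge\max_iu^j_i-u^j_c\text{ for all }j\}.$$
This is the size of the smallest perturbation that could make every member rank $c$ first. The *consensus rule* $\Phi^\ast$ predicts the class with the smallest $D_c$ and abstains on ties. Voting rules of this form are known as distance rationalisations (Elkind et al., 2015).

**Proposition 2.** *Let the sets be symmetric. At every profile $v$ where all members rank $c$ strictly first, $\Phi^\ast(v)=c$ and $R_{\Phi^\ast}(v)\ge T_c(v)/2$. In general, no rule achieves this with a constant larger than $1/2$.*

## 4. Robustness of Ensembles under Any Rule

We now compare the best certificate with those of the members. The *gain* of a rule is its radius divided by the largest member radius.

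### 4.1. Certification Governed by the Root Sum of Squares

For the $\ell_p$ norm, put $q=\min\{p,2\}$ and
$$c_p=e^{1/p}\ \ (1\le p<2),\qquad c_2=1/\sqrt2,\qquad c_p=20\ \ (2<p\le\infty).$$

**Theorem 2** (A ceiling for every rule). *Let a neutral rule predict $c$ at $v$. Take any class $i\ne c$ and put $R_j=|v^j_c-v^j_i|/W_j$. In every norm, $R_\Phi(v)\le\sum_jR_j$. In the $\ell_p$ norm, if the sets have asymmetry $\kappa<\infty$, then*
$$R_\Phi(v)\le(1+\kappa)\,c_p\Big(\sum_jR_j^q\Big)^{1/q}.\tag{3}$$
*The same two bounds hold for $T(a)$, with $R_j=a_j/W_j$.*

The number $R_j$ is the certified radius of member $j$ whenever $c$ and $i$ are its top two classes, which is automatic for $K=2$. For symmetric sets in $\ell_2$, the bound reads $R_\Phi^2\le2\sum_jR_j^2$.

By Theorem 1i, the last sentence of the theorem covers rules that are not neutral. Such a rule can exceed the corresponding bound at only one of two profiles with different predictions.

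**Averaging already reaches the ceiling.**

**Proposition 3.**

i. *Let $d\ge2N$ and $K=2$. For every $p$ and all $R_1,\dots,R_N>0$, there are symmetric sets and a profile with these member radii at which a weighted average certifies $(\sum_jR_j^q)^{1/q}$.*

ii. *In $\ell_2$, no weighted average certifies more than $(\sum_jR_j^2)^{1/2}$, whatever the asymmetry.*

Hence, for symmetric sets, allowing all neutral rules raises the ceiling by a factor of at most $\sqrt2$ in $\ell_2$ and at most $40$ in $\ell_\infty$.

**The ceiling also binds for randomised smoothing.** Smoothed classifiers have tighter certificates than their Lipschitz constants suggest (Cohen et al., 2019; Eiras et al., 2022). The same law holds for these certificates.

**Proposition 4.** *The bound (3), with $\kappa=1$, remains valid when Definition 3 ranges over either of the following classes.*

i. *Admissible members for symmetric sets that output probability vectors.*

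ii. *Members $f^j(x)=\mathbb E\,F^j(x+\xi_j)$, where $d\ge2$, $\xi_j\sim\mathcal N(0,\Sigma_j)$ with $\Sigma_j\succ0$ fixed, and $F^j$ is any measurable map into the simplex. Here $v$ has positive entries, $G$ is the standard normal distribution function, and*
$$R_j=\frac{|G^{-1}(v^j_c)-G^{-1}(v^j_i)|}{2\max_{\|\delta\|_p\le1}\|\Sigma_j^{-1/2}\delta\|_2}.$$

### 4.2. Ensemble Certification for Asymmetric $\mathcal S^j$

A Lipschitz constant cannot express that a score rises quickly along a direction but falls only slowly. A gradient set can. In the uniform mode, the certificate of an average depends only on the symmetric sets $\mathcal S^j\oplus-\mathcal S^j$, so it discards this information. Other rules can use it.

**Theorem 3** (The value of asymmetry). *Take $K=2$ and the $\ell_2$ norm on $\mathbb R^3$. For every $N$ and $\kappa\in[1,\infty]$, there are sets with asymmetry $\kappa$ and a profile at which:*

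i. *all members agree and have radius $1$;*

ii. *every weighted average has radius at most $2$;*

iii. *some neutral rule has radius at least $\min\{N,\kappa\sqrt N\}/288$.*

Together with Theorem 2, this shows that the largest $\ell_2$ gain is $\Theta(\min\{N,\kappa\sqrt N\})$.

**On a given ensemble, averaging can be far from optimal.** Already for $\kappa=1$, Theorem 3 gives an ensemble on which the best rule beats every average by a factor of order $\sqrt N$. The consensus rule recovers half of the best radius, but it has to solve a non-convex problem. We show next that this cost is inherent.

### 4.3. Ensemble Certification with Efficient Rules

Take $K=2$ and segments $\mathcal S^j=[-\varphi_j,\varphi_j]$ with rational $\varphi_j$. A *vote vector* $u\in\{0,1\}^N$ stands for the profile in which member $j$ outputs $(u_j,1-u_j)$. Let $v^+$ and $v^-$ be the all-one and all-zero vote vectors.

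The *radius of a rule* is $\min\{R_\Phi(v^+),R_\Phi(v^-)\}$ if it follows the unanimous vote at both, and $0$ otherwise. By Theorem 1, the best radius over all rules, neutral or not, is $T^\ast=T(1,\dots,1)$.

A circuit *implements* $\Phi$ if, on vote vectors, it outputs $1$ when $\Phi$ predicts class 1 and $0$ otherwise. In a *monotone real circuit*, each gate is an arbitrary nondecreasing function of at most two real inputs. With polynomial overhead, such circuits express any composition of weighted averages, weighted votes, minima, maxima and medians. They also express networks with nonnegative weights and nondecreasing activations.

**Theorem 4** (Efficient rules lose the square root). *Fix $0<\varepsilon\le1/10$ and $p\in[1,\infty]$. Consider ensembles as above with $d\le N^\varepsilon$ and all member radii in $[1/10,1/2]$.*

i. *It is NP-hard to distinguish $T^\ast\le40d^{1/p}$ from $T^\ast\ge N^{1/2-\varepsilon}$.*

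ii. *There is an explicit infinite family with $T^\ast\ge N^{1/2-\varepsilon}$ on which every rule of radius above $40d^{1/p}$ needs monotone real circuits of size $\exp(N^{c})$, where $c=c(\varepsilon)>0$.*

iii. *Assume that some two disjoint NP languages cannot be separated by polynomial-size circuits. Then there is a family with $T^\ast\ge N^{1/2-\varepsilon}$ on which rules of radius above $40d^{1/p}$ cannot be implemented by polynomial-size Boolean circuits.*

The assumption in iii holds if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, for instance if factoring has no polynomial-size circuits. For $\ell_\infty$, the threshold $40d^{1/p}$ is the constant $40$.

**The obstacle is prediction itself.** Parts ii and iii allow unlimited time to design the rule and to verify its certificate. They restrict only the circuit that makes the predictions.

**The exponent is optimal.** For $p\ge2$, Theorem 2 shows that the best single member has radius at least $T^\ast/(40\sqrt N)$.

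**Summary.** For symmetric sets and $p\ge2$, the largest gain of any rule has order $\sqrt N$, as does the largest gain of averaging. Up to a factor $N^{O(\varepsilon)}$, it is also the worst-case price of efficiency. Asymmetry lifts the ceiling for general rules as far as $N$.

## 5. Discussion

**Diversity must lie in the gradient sets.** With two classes, members described by sets of one shape cannot gain under any neutral rule (Example 1). Members with different sensitive directions can gain $\sqrt N$ under plain averaging, however large their own radii are (Proposition 3).

**Robustness over distributions.** Theorem 2 holds at every input where the rule predicts a class. It therefore bounds the whole distribution of certified radii, including its mean, for any data.

**Limitations of the analysis.** We work in the uniform mode, and our rules see the scores at one input. This excludes smoothing applied after ensembling, as well as verifiers that inspect the members' weights. The ensembles in Theorems 3 and 4 are worst-case constructions, and we make no claim about trained models. We do not know whether the constant $\sqrt2$ in $\ell_2$ can be lowered to $1$.

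## 6. Conclusion

The best certificate available from the scores and gradient sets of an ensemble is governed by a problem about two perturbations. This gives tight orders for the gain of all ensembling rules at once. With symmetric gradient sets, no rule has a substantially higher ceiling than averaging. With asymmetric sets, other rules do. Even when a much better rule exists, it may have no efficient implementation.

## References

Ball, K. The plank problem for symmetric bodies. *Invent. Math.* 104:535–543, 1991.

Ball, K. The complex plank problem. *Bull. London Math. Soc.* 33:433–442, 2001.

Bubeck, S., Lee, Y. T., Price, E., and Razenshteyn, I. Adversarial examples from computational constraints. *ICML*, 2019.

Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Degwekar, A., Nakkiran, P., and Vaikuntanathan, V. Computational limitations in robust classification and win-win results. *COLT*, 2019.

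Eiras, F., et al. ANCER: Anisotropic certification via sample-wise volume maximization. *TMLR*, 2022.

Elkind, E., Faliszewski, P., and Slinko, A. Distance rationalization of voting rules. *Soc. Choice Welf.* 45, 2015.

Gross, D., Jansen, N., Pérez, G. A., and Raaijmakers, S. Robustness verification for classifier ensembles. arXiv:2005.05587, 2020.

Horváth, M., Müller, M., Fischer, M., and Vechev, M. Boosting randomized smoothing with variance reduced classifiers. *ICLR*, 2022.

Kadets, V. Weak cluster points of a sequence and coverings by cylinders. arXiv:math/0312131, 2003.

Krajíček, J. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *J. Symb. Logic* 62, 1997.

Liu, C., Feng, Y., Wang, R., and Dong, B. Enhancing certified robustness via smoothed weighted ensembling. arXiv:2005.09363, 2020.

Luo, Z.-Q., Sidiropoulos, N., Tseng, P., and Zhang, S. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.* 18, 2007.

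Mangal, R., Wang, Z., Zhang, C., Leino, K., Păsăreanu, C., and Fredrikson, M. On the perils of cascading robust classifiers. *ICLR*, 2023.

Nazarov, F. The Bang solution of the coefficient problem. *St. Petersburg Math. J.* 9, 1998.

Ortega-Moreno, O. The complex plank problem, revisited. arXiv:2111.03961, 2021.

Petrov, A., Eiras, F., Sanyal, A., Torr, P. H. S., and Bibi, A. Certifying ensembles: A general certification theory with $\mathcal S$-Lipschitzness. arXiv:2304.13019, 2023.

Pudlák, P. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symb. Logic* 62:981–998, 1997.

Sadig, D., Maleki, M., Karimi, H., and Samavi, R. CEAR: Certified ensemble adversarial robustness in DNNs. arXiv:2606.01437, 2026.

Shkarin, S. Non-sequential weak supercyclicity and hypercyclicity. *J. Funct. Anal.* 242, 2007.

Yang, Z., Li, L., Xu, X., Kailkhura, B., Xie, T., and Li, B. On the certified robustness for ensemble models and beyond. *ICLR*, 2022.

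Zhang, H., Cheng, M., and Hsieh, C.-J. Enhancing certifiable robustness via a deep model ensemble. arXiv:1910.14655, 2019.

## A. List of symbols

| Symbol | Meaning |
|---|---|
| $N,K,d$ | Numbers of members, classes and input coordinates |
| $\mathcal S^j,\rho_j,W_j$ | Gradient set of member $j$, its support function and its diameter |
| $\kappa$ | Asymmetry of the gradient sets |
| $u,v$ | Profiles of scores |
| $\Phi,R_\Phi$ | A rule and its certified radius |
| $R_j$, $R$ | Radius of member $j$ for a pair of classes, and the vector of these radii |
| $T,T_c,T^\ast$ | Collision radii |
| $p',q$ | The exponent conjugate to $p$, and $\min\{p,2\}$ |

## B. Deferred Proofs

### B.1. Proofs for Section 3

**Proof of Proposition 1.** Necessity is Definition 1. Conversely, by convexity, $s^\top\delta$ takes every value in $[-\rho_j(-\delta),\rho_j(\delta)]$ as $s$ ranges over $\mathcal S^j$. Choose $s$ with $s^\top\delta=u^j_i-v^j_i$ and put $f^j_i(y)=v^j_i+s^\top(y-x)$. ∎

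**Proof of Theorem 1.** By (1), some profile is reachable both from $v$ by $\delta$ and from $v'$ by $\delta'$ if and only if
$$-\rho_j(-\delta)-\rho_j(\delta')\le v'^j_i-v^j_i\le\rho_j(\delta)+\rho_j(-\delta')\quad\text{for all }i,j.\tag{4}$$

*Proof of i.* Condition (2) implies (4). The prediction at the common profile differs from $\Phi(v)$ or from $\Phi(v')$. So one of the two radii is at most $\max\{\|\delta\|,\|\delta'\|\}$.

*Proof of ii.* Let $v'$ be $v$ with the classes $c$ and $i$ exchanged. The rule is neutral and admissibility is invariant under this exchange. Hence $\Phi(v')=i$ and $R_\Phi(v')=R_\Phi(v)$. Now apply i.

*Proof of iii.* Let $U$ be the set of profiles reachable from $v$ with $\|\delta\|<T_c(v)$. For each permutation $\pi$ of the classes, put $\Phi=\pi(c)$ on $\pi U$. Put $\Phi=\bot$ elsewhere. If this is well defined, it is neutral and has the required radius.

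A conflict would give a permutation $\pi$ with $\pi(c)\neq c$ and $U\cap\pi U\ne\emptyset$. Then (4) holds for $v'=\pi v$ and some $\|\delta\|,\|\delta'\|<T_c(v)$. Here $v'^j_c=v^j_i$ for $i=\pi^{-1}(c)\ne c$. For symmetric sets, coordinate $c$ of (4) gives (2) with $a_j=|v^j_c-v^j_i|$. For $K=2$, the two coordinates together give it. Either way, this contradicts the definition of $T_c(v)$. ∎

**Proof of Proposition 2.** Example 1 gives $T_c(v)>0$. Let $u$ be reachable from $v$ by $\delta$, with $\|\delta\|<T_c(v)/2$. By (1), $u^j_i-u^j_c\le2\rho_j(\delta)$ for all $i,j$, so $D_c(u)\le\|\delta\|$.

Suppose that $D_i(u)\le D_c(u)$ for some $i\ne c$. Then some $\delta'$ with $\|\delta'\|<T_c(v)/2$ satisfies
$$2\rho_j(\delta')\ge u^j_c-u^j_i\ge v^j_c-v^j_i-2\rho_j(\delta)\quad\text{for all }j.$$
The pair $(2\delta,2\delta')$ then satisfies (2), contradicting the definition of $T_c(v)$. Hence $\Phi^\ast(u)=c$.

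For optimality, take $N=K=2$ and $\rho_1=\rho_2=\|\cdot\|$. Let member $j$ output $(h_j,-h_j)/2$. The profiles $h=(1,\eta)$ and $h=(-\eta,-1)$, with $0<\eta<1$, are unanimous for opposite classes. Both have $T_c=1/2$. By Theorem 1i, a rule that follows both has radius at most $(1+\eta)/4$ at one of them. Let $\eta\to0$. ∎

### B.2. Proofs for Section 4.1

We use two published theorems.

* **Ball (1991).** If $\varphi_j$ are norm-one functionals on a finite-dimensional real normed space and $R_j\ge0$, then some $x$ with $\|x\|\le\sum_jR_j$ has $|\varphi_j(x)|\ge R_j$ for all $j$.
* **Ball (2001).** If $\varphi_j$ are Euclidean unit vectors in $\mathbb C^d$ and $R_j\ge0$, then some $z\in\mathbb C^d$ with $\|z\|_2=\|R\|_2$ has $|\langle\varphi_j,z\rangle|\ge R_j$ for all $j$.

**Aux. Lemma 1.** *Let $\varphi_j\in\mathbb R^d$ have $\|\varphi_j\|_1=1$, and let $t_j>0$ sum to $1$. Then some $z\in\mathbb C^d$ with $\|z\|_\infty\le1$ has $|\varphi_j^\top z|\ge\sqrt{t_j}/20$ for all $j$.*

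*Proof.* Discard the coordinates on which all $\varphi_j$ vanish. Write $\mathbb E$ for the average over $j$ with weights $t_j$.

*Step 1: a change of density.* Let $X$ maximise $\mathbb E\log\varphi_j^\top X\varphi_j$ among real positive semidefinite matrices with unit diagonal. Put $s_j^2=\varphi_j^\top X\varphi_j>0$ and $M=\mathbb E\,\varphi_j\varphi_j^\top/s_j^2$.

First-order optimality gives $\operatorname{tr}(MX')\le\operatorname{tr}(MX)=1$ for every feasible $X'$. By semidefinite duality, $M\preceq\operatorname{diag}(\mu)$ for some $\mu$ with $\sum_k\mu_k=1$. Note that $\mu_k\ge M_{kk}>0$. Writing $V_j(h)=|\varphi_j^\top h|/s_j$, we have
$$\mathbb E\,V(h)^2\le\sum_k\mu_k|h_k|^2\qquad(h\in\mathbb C^d).\tag{5}$$
Taking $h=\operatorname{sign}\varphi_j$ shows that $t_j\le s_j^2$.

*Step 2: a maximiser.* Put $\eta=1/400$, $u_j=(|\varphi_j^\top z|^2+\eta t_j)/s_j^2$ and $F(u)=\log u+u^{1/4}$. The function
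$$\mathbb E\,F(u_j)-\frac1{17}\sum_k\mu_k(1-|z_k|^2)^{-17}$$
is smooth on $\{\|z\|_\infty<1\}$ and tends to $-\infty$ at the boundary. Let $z$ maximise it. At this point, define
$$\omega_k=\frac1{1-|z_k|^2},\qquad g_k=|z_k|^2\omega_k^{18},\qquad B_k=\omega_k^{18}+18g_k\omega_k,$$
$$Y_j=u_j^{-1/2},\qquad\Gamma(A)=\sum_{k\in A}\mu_kg_k,\qquad D=\sum_k\mu_kB_k\ge1.$$

Along any complex line $z+\zeta h$, the derivative $\partial_\zeta$ vanishes at $0$ and $\partial_\zeta\partial_{\bar\zeta}$ is nonpositive. This gives
$$\sum_k\mu_k\omega_k^{18}\bar z_kh_k=\mathbb E\Big[F'(u_j)\,\overline{\varphi_j^\top z}\;\varphi_j^\top h/s_j^2\Big],\tag{6}$$
$$\mathbb E\Big[\Big(\frac{\eta t_j}{s_j^2u_j^2}+\frac{Y_j^{3/2}}{16}\Big)V_j(h)^2\Big]\le\sum_k\mu_kB_k|h_k|^2.\tag{7}$$
For (7) we used $F'(u)+(u-b)F''(u)\ge b/u^2+u^{-3/4}/16$, with $b=\eta t_j/s_j^2$.

Sum (7) over the columns $h$ of $X^{1/2}$. Over these columns, both $V_j(h)^2$ and $|h_k|^2$ sum to $1$. Hence $\mathbb E\,Y^{3/2}\le16D$.

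*Step 3: $D\le100$.* By (5) and $t_j\le s_j^2$, we have $\mathbb E\,u_j\le1+\eta$. So (6) with $h=z$ gives
$$\Gamma(\{1,\dots,d\})\le\mathbb E\,u_jF'(u_j)\le1+\tfrac14(1+\eta)^{1/4}\le1.26 .$$

Now take $h=z\mathbf 1_A$ and put $m=\sum_{k\in A}\mu_k$. By (5) and (7), $\mathbb EV^2\le m$ and $\mathbb EY^{3/2}V^2\le16D$. By (6) and Hölder's inequality,
$$\begin{aligned}\Gamma(A)&\le\mathbb E\,YV+\tfrac14\mathbb E\,Y^{1/2}V\\&\le(\mathbb EV^2)^{1/3}(\mathbb EY^{3/2})^{1/2}(\mathbb EY^{3/2}V^2)^{1/6}+\tfrac14(\mathbb EV^2)^{1/2}(\mathbb EY^{3/2})^{1/3}\\&\le\tfrac54m^{1/3}(16D)^{2/3}.\end{aligned}$$
Thus $\Gamma(A)^3\le500D^2m$.

Let $A_r=\{k:\omega_k>r\}$. For $r\ge2$ we have $g_k\ge r^{18}/2$ on $A_r$, so its mass satisfies $m\le2r^{-18}\Gamma(A_r)$. It follows that $\Gamma(A_r)\le32Dr^{-9}$, and therefore
$$\sum_k\mu_kg_k\omega_k=\int_0^\infty\Gamma(A_r)\,dr\le2.52+D/64 .$$
Also $\omega_k^{18}\le7+10g_k$, as one sees by treating $|z_k|^2<1/10$ and $|z_k|^2\ge1/10$ separately. Altogether,
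$$D\le7+12.6+18(2.52+D/64)\le65+\tfrac9{32}D,$$
so $D\le100$.

*Step 4.* In (7), take $h=\operatorname{sign}\varphi_j$ and keep only the first term with index $j$. This gives
$$\frac{\eta t_j^2}{(|\varphi_j^\top z|^2+\eta t_j)^2}\le100 .$$
Hence $|\varphi_j^\top z|^2\ge t_j/200-t_j/400=t_j/400$. ∎

**Aux. Lemma 2.** *Let $\varphi_j\in\mathbb R^d$ have $\|\varphi_j\|_{p'}=1$, and let $R_j\ge0$. Then there are $x,y\in\mathbb R^d$ with $\|x\|_p,\|y\|_p\le c_p\|R\|_q$ and $|\varphi_j^\top x|+|\varphi_j^\top y|\ge R_j$ for all $j$.*

*Proof.* We may assume that all $R_j>0$ and that $\|R\|_q=1$. It suffices to find $z=x+\mathrm iy$ with these norm bounds and $|\varphi_j^\top z|\ge R_j$.

*Case $p=2$.* Take $z$ from Ball (2001). Multiply it by a unit scalar so that $\operatorname{Re}\sum_kz_k^2=0$. Then $\|x\|_2=\|y\|_2=1/\sqrt2$.

*Case $p=\infty$.* Apply Aux. Lemma 1 with $t_j=R_j^2$ and multiply by $20$.

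*Case $2<p<\infty$.* Independent $p'$-stable variables embed $\ell_{p'}^d$ isometrically in $L_1$. Conditioning on a fine finite partition gives, for each $\eta\in(0,1)$, a matrix $J$ with $(1-\eta)\|\varphi\|_{p'}\le\|J\varphi\|_1\le\|\varphi\|_{p'}$ for all $\varphi$. Apply the previous case to the vectors $J\varphi_j/\|J\varphi_j\|_1$. Map the result back by $J^\top$, which is a contraction from $\ell_\infty$ to $\ell_p$. This proves the claim with $(1-\eta)R_j$ on the right. Let $\eta\to0$ and use compactness.

*Case $p<2$.* Let $z$ maximise $P(z)=\sum_jR_j^p\log|\varphi_j^\top z|$ on the unit sphere of complex $\ell_p^d$. Then $P(w)\le P(z)+\log\|w\|_p$ for all $w$. Fix $k$, choose a unit vector $h$ with $\varphi_k^\top h=1$, and average this inequality over $w=z+e^{\mathrm i\theta}R_kh$.

The mean of $\log|a+e^{\mathrm i\theta}b|$ is $\log\max\{|a|,|b|\}$. The mean of $|a+e^{\mathrm i\theta}b|^p$ is at most $(|a|^2+|b|^2)^{p/2}\le|a|^p+|b|^p$. With concavity of the logarithm, these facts give
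$$R_k^p\log\frac{R_k}{|\varphi_k^\top z|}\le\frac1p\log(1+R_k^p)\le\frac{R_k^p}p .$$
So $e^{1/p}z$ has the required properties. ∎

**Proof of Theorem 2.** By Theorem 1ii, it suffices to bound $T(a)$ for $a_j=W_jR_j$. Choose $s,s'\in\mathcal S^j$ attaining $W_j$ and put $\varphi_j=(s-s')/W_j$. Then
$$\rho_j(\delta)+\rho_j(-\delta)\ge W_j|\varphi_j^\top\delta|.\tag{8}$$
If $x$ is given by Ball (1991), then $\delta=\delta'=x$ satisfies (2). This proves the first bound.

With asymmetry $\kappa$, we have $\rho_j(-\delta)\le\kappa\rho_j(\delta)$ for all $\delta$. So (8) gives $\rho_j(\pm\delta)\ge W_j|\varphi_j^\top\delta|/(1+\kappa)$. If $x,y$ are given by Aux. Lemma 2, then $\delta=(1+\kappa)x$ and $\delta'=(1+\kappa)y$ satisfy (2). ∎

**Proof of Proposition 3.** *Proof of i.* For $p\le2$, let $\varphi_j$ be the $j$-th basis vector. For $p>2$, take a Hadamard matrix of order $m\in[N,2N)$, and let $\varphi_j$ be its $j$-th row times $m^{-1/p'}$, padded with zeros.

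In both cases $\|\varphi_j\|_{p'}=1$ and $\|\sum_jb_j\varphi_j\|_{p'}\le\|b\|_{q'}$, where $q'$ is conjugate to $q$. For $p>2$, this follows from orthogonality and from $\|\cdot\|_{p'}\le m^{1/p'-1/2}\|\cdot\|_2$ on $\mathbb R^m$.

Take $\mathcal S^j=[-\varphi_j,\varphi_j]$, gaps $2R_j$ in favour of class 1, and weights $\alpha_j\propto R_j^{q-1}$. The average has gap $2\|\alpha\|_{q'}\|R\|_q$. A perturbation lowers it by at most $2\sum_j\alpha_j|\varphi_j^\top\delta|\le2\|\alpha\|_{q'}\|\delta\|_p$. So the radius is at least $\|R\|_q$.

*Proof of ii.* Take $\varphi_j$ as in (8). Averaging over signs shows that some sum $\sum_j\pm\alpha_jW_j\varphi_j$ has length at least $\|(\alpha_jW_j)_j\|_2$. Let $\delta$ have its direction and length $\|R\|_2$. By (8) and Cauchy–Schwarz,
$$\sum_j\alpha_j\big(\rho_j(\delta)+\rho_j(-\delta)\big)\ge\sum_j\alpha_jW_jR_j\ge\sum_j\alpha_j(v^j_c-v^j_i).$$
By (1), $\delta$ can remove the lead of $c$ over $i$. ∎

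**Proof of Proposition 4.** Both classes are invariant under permuting the labels. Let $v'$ be $v$ with $c$ and $i$ exchanged. As in Theorems 1 and 2, it suffices to reach a common profile from $v$ and $v'$ whenever $\rho_j(\delta)+\rho_j(\delta')\ge a_j$ for all $j$.

Fix $j$ and split $a_j=m+m'$ with $0\le m\le\rho_j(\delta)$ and $0\le m'\le\rho_j(\delta')$. If $a_j=0$, use a constant member.

*Proof of i.* Here $a_j=|v^j_c-v^j_i|$. Choose $s\in\mathcal S^j$ with $s^\top\delta=m$, and let $\theta(y)$ be $s^\top(y-x)/a_j$ clipped to $[0,1]$. The member $v^j+\theta(y)(v'^j-v^j)$ outputs probability vectors, and it is admissible because $\mathcal S^j$ is symmetric. Under $\delta$ it moves a fraction $m/a_j$ of the way to $v'^j$. The same construction from $v'^j$, with $\delta'$ and $m'$, reaches the same point.

*Proof of ii.* Use $\rho_j(\delta)=\|\Sigma_j^{-1/2}\delta\|_2$ and $a_j=|b-b'|$, where $b=G^{-1}(v^j_c)$ and $b'=G^{-1}(v^j_i)$. Assume that $b\ge b'$; otherwise exchange the names $c$ and $i$ for this member. Note that $b\le-b'$.

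Since $d\ge2$, some unit vector $e$ has $e^\top\Sigma_j^{-1/2}\delta=m$. Put $t=e^\top\Sigma_j^{-1/2}(y-x)$. Let $F^j(y)$ be class $c$ if $t\le b$ and class $i$ if $t>-b'$. In between, let it weight the other classes in proportion to their entries in $v^j$.

The smoothed member outputs $v^j$ at $x$. At $x+\delta$, the classes $c,i$ have probabilities $G(b-m),G(b'+m)$. From $v'^j$, the same construction with the classes exchanged gives $G(b'+m'),G(b-m')$. These pairs agree because $m+m'=b-b'$. The remaining mass is shared in the same proportions. ∎

### B.3. Proof for Section 4.2

**Proof of Theorem 3.** For unit vectors $n_j$ chosen below, take $\mathcal S^j=[-n_j/\kappa,n_j]$. Give every member the gap $a_j=W_j=1+1/\kappa$ in favour of class 1. This proves i.

We have $\rho_j(\delta)+\rho_j(-\delta)=W_j|n_j^\top\delta|$, and $|n_j^\top\delta|$ has mean $1$ on the sphere of radius $2$. So, for any weights, some $\delta$ of length $2$ can remove the gap of the average. This proves ii.

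For iii, put $\eta=\max\{144/N,\,12/(\kappa\sqrt N)\}$. By Theorem 1iii, it suffices to show that $T(a)\ge1/(2\eta)$. Since $T(a)\ge1$ by Example 1, we may assume that $\eta\le1$.

Let $\lambda=\min\{\kappa\eta,1\}/2$. Let the $n_j$ consist of a $\lambda$-net of the sphere and an $(\eta/2)$-net of its equator. Packing caps shows that $16/\lambda^2$ points suffice for the first, and $8/\eta$ suffice for the second. The total is at most $72/\eta+64/(\kappa\eta)^2\le N$. Repeat points to obtain exactly $N$.

We claim that for all $b,b'$ in the unit ball, some $j$ has
$$n_j^\top b,\ n_j^\top b'\in[-\eta,\kappa\eta].$$
It suffices to treat unit vectors. Let $n$ be a unit vector orthogonal to both, and put $\sigma=\|b+b'\|_2/2$. Let $m=(b+b')/(2\sigma)$ or, if $\sigma=0$, a unit vector orthogonal to $n$ and $b$. On the arc $n\cos\theta+m\sin\theta$, $0\le\theta\le\pi$, both inner products equal $\sigma\sin\theta$.

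* If $\sigma\ge\lambda$, both equal $\lambda$ at some point of the arc. A nearby point of the first net has both in $[0,2\lambda]$.
* If $\sigma<\lambda$, note that the arc joins $n$ to $-n$ and so meets the equator. A nearby point of the second net has both in $[-\eta/2,\lambda+\eta/2]$.

This proves the claim.

Now let $\delta,\delta'$ satisfy (2) and have norms at most $r$. Apply the claim to $b=\delta/r$ and $b'=-\delta'/r$. For the resulting $j$, both $\rho_j(-\delta)$ and $\rho_j(\delta')$ are at most $r\eta$. Hence $2r\eta\ge a_j\ge1$. ∎

### B.4. Proofs for Section 4.3

Let $F^+(x)$ and $F^-(y)$ be CNF formulas whose clauses have between one and three literals on distinct variables. Suppose that each has at least $n\ge0$ variables, and that $F^+$ has at least one. Call $w\in\{0,1\}^n$

* *positive* if some $x$ satisfying $F^+$ has $x_k\le w_k$ for all $k\le n$;
* *negative* if some $y$ satisfying $F^-$ has $y_k\le1-w_k$ for all $k\le n$.

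**Aux. Lemma 3.** *For fixed $\varepsilon$, one can construct in polynomial time an ensemble as in Theorem 4, and a map $w\mapsto u(w)\in\{0,1\}^N$, with the following properties.*

a. *Each bit of $u(w)$ is a constant or one of the bits of $w$.*

b. *If $w$ is positive, $u(w)$ is reachable from $v^+$ by a perturbation of norm at most $40d^{1/p}$. If $w$ is negative, the same holds from $v^-$.*

c. *If no $w$ is both positive and negative, then $T^\ast\ge N^{1/2-\varepsilon}$.*

*Proof.* A pair $(\delta,\delta')$ assigns a planar vector to each input coordinate, and any three planar vectors are linearly dependent. Each member will forbid one approximate dependence. We leave open only the dependences that encode valid Boolean values.

*Step 1: tests.* The input has two reference coordinates, indexed by $a$ and $b$, and one coordinate for each variable of $x$ and $y$. A *test* $g$ consists of a linear form $\psi_g(x,y)$ and a set $H_g\subset\{-3,\dots,3\}^2$. We use the following tests.

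| One test for each | $\psi_g$ | $H_g$ |
|---|---|---|
| variable $x_k$ | $x_k$ | $\{0,1\}\times\{0\}$ |
| variable $y_k$ | $y_k$ | $\{0\}\times\{0,1\}$ |
| clause of $F^+$ | signed sum of its variables | $Z\times\{0\}$ |
| clause of $F^-$ | signed sum of its variables | $\{0\}\times Z$ |
| index $k\le n$ | $x_k+y_k$ | $\{(0,0),(1,0),(0,1)\}$ |

In a clause, negated variables have sign $-1$ and the others have sign $+1$. The set $Z$ consists of the values of the sum on assignments that satisfy the clause. The falsifying assignment is the unique minimiser of the sum, so its value is not in $Z$.

Consequently, suppose that Boolean $x,y$ satisfy
$$\big(\psi_g(x,0),\psi_g(0,y)\big)\in H_g\quad\text{for all }g.\tag{9}$$
Then they satisfy $F^+$ and $F^-$, and the word $w=(x_1,\dots,x_n)$ is both positive and negative.

*Step 2: members.* Let $s$ be the number of tests, and put $M=(s+160)^{\lceil2/\varepsilon\rceil}$ and $\tau=1/40$. Consider the grid of points $\nu\in\frac1M\mathbb Z^3$ with $\|\nu\|_\infty=1$. It has $24M^2+2$ points. Define
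$$\varphi_{g,\nu}^\top\delta=\nu_1\delta_a+\nu_2\delta_b+\nu_3\psi_g(\delta),$$
where $\psi_g$ acts on the non-reference coordinates. The pair $(g,\nu)$ is a member *unless*
$$|\nu_1+\alpha\nu_3|<\tau\ \text{ and }\ |\nu_2+\beta\nu_3|<\tau\quad\text{for some }(\alpha,\beta)\in H_g.\tag{10}$$

Since $\|\varphi_{g,\nu}\|_\infty=1$ and $\|\varphi_{g,\nu}\|_1\le5$, all member radii lie in $[1/10,1/2]$. Grid points with $\nu_3=0$ always give members, so $M\le N\le26sM^2$. Hence $(s+160)^2\le N^\varepsilon$. This gives $d\le s+2\le N^\varepsilon$ and
$$M/10\ge\sqrt N/(51\sqrt s)\ge N^{1/2-\varepsilon}.$$

*Step 3: properties a and b.* For the test of index $k\le n$, put $A_g=\{0,w_k\}$. For every other test, let $A_g$ be the first factor of $H_g$. Set $u(w)_{g,\nu}=1$ if and only if $|\nu_1+\alpha\nu_3|<\tau$ for some $\alpha\in A_g$. Each bit is a nondecreasing function of at most one $w_k$, which proves a.

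Let $w$ be positive, with witness $x$. Take $\delta=40\,(1,0,x,0)$. For every test, $\alpha=\psi_g(x,0)$ lies in $A_g$. So each member with vote $0$ has
$$|\varphi_{g,\nu}^\top\delta|=40|\nu_1+\alpha\nu_3|\ge1.$$
By (1), $u(w)$ is reachable from $v^+$ by $\delta$.

Let $w$ be negative, with witness $y$. Take $\delta'=40\,(0,1,0,y)$. For every test, $\beta=\psi_g(0,y)$ satisfies $A_g\times\{\beta\}\subseteq H_g$. Since members do not satisfy (10), each member with vote $1$ has
$$|\varphi_{g,\nu}^\top\delta'|=40|\nu_2+\beta\nu_3|\ge1.$$
So $u(w)$ is reachable from $v^-$ by $\delta'$. Both perturbations have norm at most $40d^{1/p}$, which proves b.

*Step 4: property c.* Suppose that $T^\ast<M/10$. Then there are $\delta,\delta'$ with $\|\delta\|_\infty,\|\delta'\|_\infty<M/10$ such that
$$|\varphi_{g,\nu}^\top\delta|+|\varphi_{g,\nu}^\top\delta'|\ge1\quad\text{for every member.}\tag{11}$$
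For each coordinate $k$, put $z_k=(\delta_k,\delta'_k)\in\mathbb R^2$.

Fix a test $g$, and let $\nu^\ast$ be any vector with $\|\nu^\ast\|_\infty=1$ and
$$\nu^\ast_1z_a+\nu^\ast_2z_b+\nu^\ast_3\psi_g(z)=0.$$
At least one such vector exists. Some grid point $\nu$ has $\|\nu-\nu^\ast\|_\infty\le1/M$. For this point, both terms in (11) are below $\frac5M\cdot\frac M{10}=\frac12$. So $(g,\nu)$ is not a member, and (10) holds. As $4/M\le\tau$, we obtain
$$|\nu^\ast_1+\alpha\nu^\ast_3|<2\tau,\qquad|\nu^\ast_2+\beta\nu^\ast_3|<2\tau\tag{12}$$
for some $(\alpha,\beta)\in H_g$. This forces $|\nu^\ast_3|\ge1/4$, since otherwise all entries of $\nu^\ast$ would have modulus below $1$.

In particular, no dependence has $\nu^\ast_3=0$, so $z_a,z_b$ form a basis of $\mathbb R^2$. Write $z_k=\xi_kz_a+\zeta_kz_b$ for the other coordinates. Then
$$\big(\psi_g(\xi),\psi_g(\zeta)\big)=-(\nu^\ast_1,\nu^\ast_2)/\nu^\ast_3 .$$
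By (12), this pair is within $8\tau$ of $H_g$ in the maximum norm, for every test $g$.

The variable tests now show that $\xi$ and $\zeta$ are within $8\tau$ of $(x,0)$ and $(0,y)$, for some Boolean $x,y$. Each $\psi_g$ has at most three nonzero coefficients, all equal to $\pm1$. So the integer pair $(\psi_g(x,0),\psi_g(0,y))$ is within $32\tau<1$ of $H_g$, and hence belongs to it. This is (9), so some $w$ is both positive and negative. Under the hypothesis of c, we conclude that $T^\ast\ge M/10\ge N^{1/2-\varepsilon}$. ∎

**Proof of Theorem 4.** *Proof of i.* Take $n=0$. Let $F^+$ be an instance of 3-SAT and let $F^-$ be the empty formula. If $F^+$ is unsatisfiable, property c gives $T^\ast\ge N^{1/2-\varepsilon}$. Otherwise, the empty word is both positive and negative. By property b, one profile is then reachable from both $v^+$ and $v^-$, and (4) gives $T^\ast\le40d^{1/p}$.

For ii and iii, property b has the following consequence. If a rule has radius above $40d^{1/p}$, then at $u(w)$ it predicts class 1 for all positive $w$ and class 2 for all negative $w$. By property a, any circuit implementing the rule separates positive from negative words once its inputs are replaced by constants and bits of $w$.

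*Proof of ii.* We use the following theorem of Pudlák (1997). There are $c_0>0$ and $k=k(m)$ such that, for large $m$, every monotone real circuit that outputs $1$ on all $m$-vertex graphs with a $k$-clique and $0$ on all $(k-1)$-colourable ones has at least $\exp(m^{c_0})$ gates.

Let $n=\binom m2$. Let $F^+$ state that its first $n$ variables mark the edges of a $k$-clique. Let $F^-$ state that its first $n$ variables mark the monochromatic pairs of some colouring with $k-1$ colours. By the Cook–Levin construction, both are expressible in polynomial size with auxiliary variables.

The positive words are the graphs with a $k$-clique, and the negative words are the $(k-1)$-colourable graphs. No graph is both, so $T^\ast\ge N^{1/2-\varepsilon}$. The substitution above preserves monotonicity, so Pudlák's bound applies. Since $N$ is polynomial in $m$, the claim follows.

*Proof of iii.* Let $L^+,L^-$ be the two languages. For inputs of length $m$, take $n=2m$. Let $F^+$ state that its first $n$ variables are $(\omega,\mathbf 1-\omega)$ for some $\omega\in L^+$. Let $F^-$ state that its first $n$ variables are $(\mathbf 1-\omega',\omega')$ for some $\omega'\in L^-$. Both formulas have polynomial size.

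Since $\omega\ne\omega'$, these two strings always share a position equal to $1$. So no word is both positive and negative, and $T^\ast\ge N^{1/2-\varepsilon}$. The word $(\omega,\mathbf 1-\omega)$ is positive if $\omega\in L^+$ and negative if $\omega\in L^-$. Polynomial-size circuits for rules of radius above $40d^{1/p}$ would therefore separate $L^+$ from $L^-$, contrary to the assumption. ∎
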